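\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\W}{\mathcal W}
\newcommand{\U}{\mathcal U}
\newcommand{\V}{\mathcal V}
\newcommand{\I}{\mathcal I}
\newcommand{\NN}{\mathcal N}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\rk}{rk}

\begin{document}

\title{On the covering radius of random words in a compact Lie group}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $G$ be a compact connected semisimple Lie group of dimension $n$ with a bi-invariant metric. Evaluate the $N$ reduced words of length at most $\ell$ at $k$ independent Haar random elements, and let $R$ be the largest distance from a point of $G$ to the resulting set. We find the asymptotic distribution of $R$ when $k\to\infty$ and $\ell\le k^\alpha$, for any $\alpha$ below an explicit $\alpha_G\in[1/24,1/2]$. For $SU_2$ and $SO_3$ we have $\alpha_G=1/2$, so that $(\ln N)^{2+\eps}$ generators suffice. The distribution is the same as for a Poisson sample of mean size $N/2$ together with its inverses.

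In particular, a ball of radius $R$ has Haar measure $(\kappa+o(1))(\ln N)/N$ in probability, where $\kappa=\max(1,2\nu/n)$ and $\nu$ is the dimension of $\{x:x^2=1\}$. Thus $\kappa=1$ for $SU_2$ and $\kappa=4/3$ for $SO_3$. The fluctuations are Gumbel when $2\nu\ne n$. We also obtain an explicit Gumbel law on the torus for every $\alpha<1/2$.
\end{abstract}
\maketitle

\section{Introduction}

Let $G$ be a compact connected semisimple Lie group of dimension $n$, and let $d$ be a bi-invariant Riemannian metric on it. We write $|E|$ for the Haar probability measure of $E$, $B(x,\rho)$ for a closed ball, and $V(\rho)=|B(x,\rho)|$. Let $g=(g_1,\dots,g_k)$ be Haar distributed on $G^k$. Let $N$ be the number of reduced words of length at most $\ell$ in $k$ generators and their inverses. The Hausdorff distance from $G$ to the set of values of these words is the covering radius
$$R=\max_{x\in G}\ \min_{|w|\le\ell}\ d(x,w(g)).$$

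Narayanan \cite{N} proved that $R\le\rho$ with high probability once $k$ and $\ell$ are suitable multiples of $n\ln(1/\rho)$, and he compared this with the lower bound that counting gives on a torus. On $G$, counting gives $NV(R)\ge1$. The upper bound in \cite{N} decays exponentially in $\ell$ at a rate that does not improve with $k$, so for $k\to\infty$ it gives only $R\le N^{-o(1)}$. Our aim is to find $R$ itself.

The answer involves the involutions of $G$. The set $J=\{x:x^2=1\}$ is a finite union of conjugacy classes. Let $\nu$ be their largest dimension, and put
\begin{equation}\label{eq:alpha}
\kappa=\max\Big(1,\frac{2\nu}{n}\Big),\qquad
\alpha_G=\begin{cases}
1/2&\text{if }2\nu<n,\\
1/24&\text{if }2\nu=n,\\
\min\big(\frac12,\frac{3\nu-n}{2n}\big)&\text{if }2\nu>n.
\end{cases}
\end{equation}
In the last case $\alpha_G>1/4$. Our main result, Theorem~\ref{thm:main}, says that if $k\to\infty$ and $1\le\ell\le k^\alpha$ for a fixed $\alpha<\alpha_G$, then for every $s\in\R$,
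\begin{equation}\label{eq:law}
\p\Big[NV(R)\le\kappa\big(\ln N+(n-1)\ln\ln N\big)+s\Big]
=\exp\big(-ae^{-s}-b_Ne^{-s/2}\big)+o(1).
\end{equation}
Here $a=0$ if $2\nu>n$, and otherwise
\begin{equation}\label{eq:a}
a=\frac1{2\,n!}\left(\frac{\sqrt\pi\,\Gamma(1+n/2)}{\Gamma((n+1)/2)}\right)^{n-1}.
\end{equation}
The number $b_N$ depends only on $(G,d)$ and $N$. It is zero if $2\nu<n$. Otherwise it stays between two positive constants, and we do not compute it.

For $SU_2$ we have $\nu=0$, and $NV(R)-\ln N-2\ln\ln N$ has the limiting distribution function $\exp(-\frac{3\pi^2}{64}e^{-s})$. For $SO_3$ we have $\nu=2$, and $NV(R)/\ln N\to4/3$ in probability. Both statements hold as soon as $k\ge(\ln N)^{2+\eps}$. The difference comes from the symmetry of the set of words under inversion. A ball centered at an involution receives words in pairs, so the logarithm of its chance of being empty is halved. The group $SU_3$ is an example with $2\nu=n$. Our second result, Theorem~\ref{thm:torus}, is the corresponding law on the torus.

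The strategy is to replace the words, one at a time, by independent points, as in Lindeberg's proof of the central limit theorem. A given ball is empty with probability a negative power of $N$, and the error must be small relative to this. We use the fact that a word is uniformly distributed in each generator that occurs in it exactly once. Taking differences in $t$ such generators simultaneously raises the error to the power $t$. What remains is a sum over pairs of words with many generators in common, and this is where semisimplicity is used. Cyclic shifts of a word cluster near the center of $G$, which therefore needs a separate argument.

Several of these ingredients have a history. Generators that occur only once were exploited by Dou and Hildebrand \cite{DH}. The iterated differences are modeled on Hoeffding's decomposition \cite{H}, and Lemma~\ref{lem:lll} is the induction from the local lemma \cite{EL}. Proposition~\ref{prop:compare} serves the purpose of Suen's inequality \cite{S}, which here would have a relative error of order $\ell^2(\ln N)^2/k$. For independent points without symmetry the covering law is due to Janson \cite{J}, and we use his theorem. The role of $J$ resembles that of the boundary in the work of Penrose \cite{P}.

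The closest earlier results of comparable precision concern finite groups. Christofides and Markstr\"om \cite{CM}, and later Christofides, Markstr\"om and Savvidou \cite{CMS}, studied thresholds for the diameter of a random Cayley graph and found that the constant depends on the group. Zhi \cite{Z} proved Poisson and Gumbel limits for abelian groups of odd order, with the diameter held fixed. In Lie groups, \cite{N} and its analogue for spheres \cite{CN} follow the Alon--Roichman theorem \cite{AR}. For fixed generators, bounds on $R$ follow from the spectral estimates of Bourgain and Gamburd \cite{BG} and of Varj\'u \cite{V}. Even the optimal spectral gap of golden gates in $SO_3$ yields only $R\le N^{-1/6+o(1)}$ (see \cite{PS}), against the counting bound $N^{-1/3}$. We know of no earlier asymptotic formula for the covering radius of random words in a nonabelian Lie group. We do need more generators than \cite{N}: our theorems do not cover $k$ of order $\ln N$, nor fixed $k$.

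Throughout, $0\le\alpha<1/2$ is fixed, $1\le\ell\le k^\alpha$, and $k$ is large. We put $L=\ln N$. The positive constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, may depend on $G$, $d$, $\alpha$ and on parameters that have been declared fixed. The center of $G$ is denoted by $Z$.

\section{Small ball estimates on a compact Lie group}

A \emph{word with constants} is a product of variables, their inverses, and fixed elements of $G$. In this section the variables are independent and Haar distributed.

We use a standard sublevel estimate. If $\mathcal F$ is a finite dimensional space of real analytic functions on $G^j$, then
\begin{equation}\label{eq:sublevel}
\p\big[\,|f|\le\rho\|f\|_\infty\big]\le C\rho^c\qquad(f\in\mathcal F\setminus\{0\},\ \rho>0).
\end{equation}
Indeed, at any point, a nonzero $f$ has a nonzero directional derivative of some order, and this persists for nearby points and functions. Compactness and the one dimensional sublevel lemma (see \cite{CCW}) give \eqref{eq:sublevel}.

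\begin{lemma}\label{lem:remez}
Let $\Phi$ be a word with constants, of bounded length. Uniformly in the constants and in $x\in G$,
$$\p[d(\Phi,x)\le\rho]\lesssim\big(\rho/\diam(\operatorname{im}\Phi)\big)^c.$$
In particular, this probability is
\begin{enumerate}
\item[(a)] $\lesssim\rho^c$ if $\Phi$ is surjective, or is a nontrivial reduced word without constants;
\item[(b)] $\lesssim(\rho/d(y,Z))^c$ if $\Phi(z)=z^{-1}yz$.
\end{enumerate}
\end{lemma}

\begin{proof}
Realize $G$ as a matrix group. The real and imaginary parts of the entries of $\Phi-x$ lie in a fixed finite dimensional space, and one of them has sup norm $\gtrsim\diam(\operatorname{im}\Phi)$. Apply \eqref{eq:sublevel}. For (a), there are finitely many words of bounded length up to renaming, and a nontrivial one is nonconstant because $G$ contains nonabelian free groups. For (b), taking $z$ on a small fixed sphere about $1$ shows that the class of $y$ has diameter $\gtrsim\|\mathrm{Ad}\,y-I\|\asymp d(y,Z)$.
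\end{proof}

Squaring is surjective on $G$, so (a) applies to $z\mapsto p_0zp_1zp_2$.

\begin{lemma}\label{lem:fourier}
Suppose that $\Phi$ is a cyclic shift of
$$yp_1zp_2y^{-1}p_3z^{-1}p_4\qquad\text{or of}\qquad yp_1yp_2zp_3zp_4,$$
with variables $y,z$ and arbitrary constants $p_i$. Then $|\E\chi_\pi(\Phi)|\le1/\dim\pi$ for every irreducible character $\chi_\pi$, and $\p[d(\Phi,1)\le\rho]\lesssim\rho^{2n/3}$.
\end{lemma}

\begin{proof}
In the first case Schur orthogonality gives $\E\chi_\pi(\Phi)=\chi_\pi(p_2p_1p_4p_3)/(\dim\pi)^2$. In the second, write $yp_1y=(yp_1)^2p_1^{-1}$, do the same with $z$, and use the Frobenius--Schur theorem: $\E\pi(y^2)$ is a scalar of modulus at most $1/\dim\pi$.

The heat kernel $H_t=\sum_\pi(\dim\pi)e^{-t\omega_\pi}\chi_\pi$ is positive, and it is $\gtrsim t^{-n/2}$ on $B(1,\sqrt t)$ for $t\le1$ \cite{LY}. The eigenvalue $\omega_\pi$ grows quadratically in the highest weight. Hence, for $\rho\le1$,
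$$\p[d(\Phi,1)\le\rho]\lesssim\rho^n\,\E H_{\rho^2}(\Phi)\le\rho^n\sum_\pi e^{-\rho^2\omega_\pi}\lesssim\rho^{n-\rk G}.$$
Finally, $\rk G\le n/3$.
\end{proof}

\section{Holes in a symmetric Poisson sample}\label{sec:poisson}

In this section $G$ may also be a torus. Put $K=NL^{n-1}$, and define $r_s$ and $r$ by
$$NV(r_s)=\la_s:=\kappa\ln K+s,\qquad r=r_0.$$
The event in \eqref{eq:law} is $\{R\le r_s\}$. We have $r^n\asymp L/N$ and $K\asymp(L/r)^n$, and $r_{s'}-r_s\asymp(s'-s)r/L$ for fixed $s<s'$.

Let $\Pi$ be a Poisson process on $G$ whose intensity is $N/2$ times Haar measure. Let $R^*$ be the covering radius of $\Pi\cup\Pi^{-1}$. Fix $s$, and put
$$B_y=B(y,r_s)\cup B(y^{-1},r_s).$$
We call $y$ a \emph{hole} of a set if that set misses $B_y$. Thus $y$ is a hole of $\Pi$ with probability $\exp(-N|B_y|/2)$.

Inversion is an isometry with fixed set $J$, and it fixes the midpoint of a short geodesic from $y$ to $y^{-1}$. So $d(y,y^{-1})=2d(y,J)$ when either side is small. Let
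$$U=\{y:d(y,J)\le2r\}.$$
For $y\notin U$, the two balls that make up $B_y$ are disjoint.

On a ball of radius $O(r)$, normal coordinates distort distances and volumes by a factor $1+O(r^2)$, and $Nr^{n+2}\to0$. We may therefore compute with Euclidean balls. This gives
\begin{equation}\label{eq:two}
N|B(y,r_s)\cup B(y',r_s)|\ge\la_s+cL\min(1,d(y,y')/r)-o(1).
\end{equation}
Also, if the points $y_i$ lie within $O(r/L)$ of one point, then
\begin{equation}\label{eq:cluster}
N\Big|\bigcup_iB(y_i,r_s)\Big|=N\Big|\bigcup_iB(y_i,r)\Big|+s+o(1).
\end{equation}
To see this, take that point as the origin. The union is star-shaped, and its radius in the direction $e$ is $r_s+\max_i\langle y_i,e\rangle+O(r/L^2)$.

\begin{lemma}\label{lem:first}
Fix $0<\eta\le1$, and let $\NN\subset G$ be $(\eta r/L)$-separated. Let $\phi$ be the measure of its $r$-neighborhood. For $T\ge0$,
\begin{align*}
\sum_{y\in\NN\setminus U}e^{-N|B_y|/2}&\lesssim\phi\,K^{1-\kappa}e^{-s},\\
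\sum_{y\in\NN\cap U,\ d(y,J)\ge Tr/L}e^{-N|B_y|/2}&\lesssim K^{\nu/n-\kappa/2}e^{-s/2-cT}.
\end{align*}
The constants are independent of $T$, and also of $s$ once $k$ is large in terms of $s$.
\end{lemma}

\begin{proof}
The first sum has $O(\phi K)$ terms, each equal to $e^{-\la_s}$. In the second, there are $O((j+1)^nK^{\nu/n})$ points with $j\le Ld(y,J)/r<j+1$. By \eqref{eq:two}, each contributes $O(e^{-\la_s/2-cj})$.
\end{proof}

We need the following theorem of Janson \cite{J}.

\begin{theorem}\label{thm:janson}
Let $M_\rho$ be the number of balls of radius $\rho$, with independent uniform centers, needed to cover the compact Riemannian manifold $G$. With $a$ as in \eqref{eq:a},
$$\lim_{\rho\to0}\p\Big[V(\rho)M_\rho\le\ln\frac1{V(\rho)}+n\ln\ln\frac1{V(\rho)}+s\Big]=\exp(-2ae^{-s}).$$
\end{theorem}

\begin{proposition}\label{prop:poisson}
Formula \eqref{eq:law} holds with $R^*$ in place of $R$, and with $a$ and $b_N$ as described after it.
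\end{proposition}

\begin{proof}
We first consider $U$. Let $F_N(s)$ be the probability that $U$ contains no hole of $\Pi$. Apply Lemma~\ref{lem:first} to an $(r/L)$-net of $U$, with $s-C$ in place of $s$. This gives $1-F_N(s)\lesssim e^{-s/2}$, and $F_N(s)\to1$ if $2\nu<n$.

Suppose that $2\nu\ge n$. Let $X$ count the holes in a maximal $(r/L)$-separated subset of $J$. Then $\E X\asymp e^{-s/2}$, and \eqref{eq:two} gives $\operatorname{Var}X\lesssim\E X$. So $F_N(s)\lesssim e^{s/2}$, and the distribution functions $F_N$ are tight.

Fix $\eta$ and $T$. Take a maximal $(\eta r/L)$-separated subset of $U$, keep its points within $Tr/L$ of $J$, and order them. Call a kept point a \emph{leader} if it is a hole and no earlier kept point within $Tr/L$ of it is a hole. There is a leader exactly when some kept point is a hole. Let $\mu(s)$ be the expected number of leaders. By inclusion and exclusion, the probability of being a leader is a signed sum of boundedly many terms $\exp(-N|\bigcup_i B_{y_i}|/2)$, to each of which \eqref{eq:cluster} applies. Together with Lemma~\ref{lem:first}, this shows that
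$$\mu(s)=e^{-s/2}\mu(0)+o(1).$$

Whether $y$ is a leader is independent of the same events at all points farther than $3r$ from $y$. By the Chen--Stein bound \cite{AGG}, the probability that there is no leader differs from $e^{-\mu(s)}$ by at most
$$\sum_{d(y,y')\le3r}\p[y\text{ leads}]\,\p[y'\text{ leads}]+\sum_{0<d(y,y')\le3r}\p[y\text{ and }y'\text{ lead}].$$
The first sum is $o(1)$. Two leaders are more than $Tr/L$ apart, so by \eqref{eq:two} the second sum is $O_{\eta,s}(e^{-cT})$. By Lemma~\ref{lem:first}, so is the probability that a discarded point is a hole. Therefore
$$F_N(s)-O_{\eta,s}(e^{-cT})-o(1)\le\exp(-\mu(0)e^{-s/2})\le F_N(s+C\eta)+O_{\eta,s}(e^{-cT})+o(1).$$
Let $k\to\infty$, then $T\to\infty$, and then $\eta\to0$, along subsequences. It follows that every limit point of $F_N$ has the form $\exp(-be^{-s/2})$. Tightness confines $b$ to a compact subset of $(0,\infty)$. Hence $F_N(s)=\exp(-b_Ne^{-s/2})+o(1)$, where $b_N=-\ln F_N(0)\asymp1$.

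If $2\nu>n$, Lemma~\ref{lem:first} shows that with probability $1-o(1)$ there is no hole outside $U$, and we are done. Suppose that $2\nu\le n$. Choose a nonzero real analytic function $f$ with $f(x^{-1})=-f(x)$, and let $\Omega$ be the set of $x$ such that $f>0$ on $B(x,5r)$. Off $\Omega\cup\Omega^{-1}$ we have $|f|\lesssim r$. By \eqref{eq:sublevel} and Lemma~\ref{lem:first}, with probability $1-o(1)$ there is no hole outside $\Omega\cup\Omega^{-1}\cup U$. As $f$ vanishes on $J$, the holes in $\Omega$ are independent of those in $U$. So
$$\p[R^*\le r_s]=F_N(s)\,Q+o(1),\qquad Q=\p[\Omega\text{ has no hole}].$$

On $\{f>0\}$, the set $\Pi\cup\Pi^{-1}$ is a Poisson process of intensity $N$. Consider now a Poisson process of intensity $N$ on all of $G$, without symmetry. Its balls of radius $r_s$ cover $\Omega$ and $\Omega^{-1}$ independently, each with probability $Q$. They cover the rest of $G$ with probability $1-o(1)$, by the same first moment bound. Since $\sqrt N\,V(r_s)\to0$, Theorem~\ref{thm:janson} applies to a Poisson number of balls, and gives $Q^2\to\exp(-2ae^{-s})$.
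\end{proof}

\section{Replacing words by independent points}\label{sec:compare}

A generator is \emph{single} in a word if it occurs exactly once, counting both exponents. A position is \emph{repeated} if its generator is not single. Let $h=0$ if $\ell\le\ln k$, and let $h=\lceil2/(1-2\alpha)\rceil$ otherwise. In both cases $C^\ell k^{Ch}=N^{o(1)}$.

Call a reduced word \emph{regular} if it has length exactly $\ell$ and at most $h$ repeated positions, none of them among its first $2h$ or last $2h$ positions. A regular word is cyclically reduced, begins and ends with single generators, and has at least $\ell/2$ single generators. Its \emph{leading} generator is the single one of largest index. Let $\W$ be the set of regular words whose leading generator has exponent $+1$. It contains one word from each inverse pair of regular words.

We have $N=(2k)^\ell(1+O(\ell/k))$, and the words shorter than $\ell$ number $O(N/k)$. A word with more than $h$ repeated positions has at least $j=\lceil(h+1)/2\rceil$ positions that reuse an earlier generator, so there are $O(N(\ell^2/k)^j)$ such words. The condition on the ends excludes $O(N\ell/k)$ words. As $L\ell/k\le k^{-c}$, we get
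\begin{equation}\label{eq:most}
N-2|\W|=o(N/L).
\end{equation}
We also have
\begin{equation}\label{eq:codegree}
\#\{w\in\W:\ w\text{ contains }j\text{ given generators}\}\le2N(\ell/k)^j.
\end{equation}

Let $B\subset D\subset G$ be measurable, and put $\theta=\max(1,2N|D|)\,\ell/k$. We assume that $\theta\le1/4$. In all applications $|D|\lesssim r^n$, so that $\theta\lesssim L\ell/k$. For $\V\subset\W$, let $P(\V)$ be the probability that the set of values $\V(g)$ misses $B$. For a set $T$ of generators, let $\V^T$ consist of the words of $\V$ that contain no generator from $T$.

\begin{lemma}\label{lem:lll}
$P(\V^T)\le(1-2\theta)^{-|T|}P(\V)$.
\end{lemma}

\begin{proof}
It suffices to treat $T=\{i\}$. We use induction on $|\V|$, and may assume that $\V^{\{i\}}\ne\V$. Let $w\in\V$ contain $i$, and let $j$ be single in $w$. Integrating over $g_j$ first, and then using the inductive hypothesis, we get
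$$\p\big[w(g)\in B,\ \V^{\{i\}}(g)\cap B=\emptyset\big]\le|B|\,P(\V^{\{i,j\}})\le2|B|\,P(\V^{\{i\}}).$$
Summing over $w$ with \eqref{eq:codegree} gives $P(\V^{\{i\}})-P(\V)\le2\theta P(\V^{\{i\}})$.
\end{proof}

Let $t$ be a fixed positive integer, with $t=1$ if $\ell\le\ln k$. Call two distinct words \emph{linked} if they have at least $\ell/(4t)$ generators in common. Define
$$q(u,u')=\min_{|T|\le4h+3}\ \sup_{(g_i)_{i\notin T}}\p\big[u(g)\in D,\ u'(g)\in D\ \big|\ (g_i)_{i\notin T}\big].$$
For $\U\subset\W$, let $\Delta(\U)$ be the sum of $q(u,u')$ over the linked pairs in $\U$.

\begin{proposition}\label{prop:compare}
Let $F$ be a measurable function of finite subsets of $G$, with values in $[0,1]$. Suppose that $F$ depends only on the points in $D$, and vanishes if there is a point in $B$. Let $Y=(Y_w)_{w\in\U}$ be independent Haar points. There is a constant $C$, depending only on $t$ and $\alpha$, such that if
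$$\eps:=C\,(1+|\U||D|)\,\big(\theta^t+\Delta(\U)\big)$$
is at most $1/2$, then
$$|\E F(\U(g))-\E F(Y)|\le2\eps\,(1-|B|)^{|\U|}.$$
In particular, $P(\U)\le2(1-|B|)^{|\U|}$.
\end{proposition}

\begin{proof}
Take $Y$ independent of $g$. Order $\U$, and replace the points $Y_w$ by the values $w(g)$ one at a time. Consider the step that concerns $w$. Let $\V$ be the set of earlier words, and let $Y'$ be the set of independent points attached to the later ones. For a set $T$ of generators, put
$$f_T(y)=F\big(\{y\}\cup\V^T(g)\cup Y'\big)-F\big(\V^T(g)\cup Y'\big).$$
The step changes the expectation by $\E f_\emptyset(w(g))-\E f_\emptyset(Y_w)$.

Let $S$ be a set of $t$ single generators of $w$. If $\emptyset\ne T\subset S$, then $f_T$ does not involve the generators in $T$, and so $\E f_T(w(g))=\E f_T(Y_w)$. The change therefore equals
$$\E\Psi(w(g))-\E\Psi(Y_w),\qquad\text{where }\Psi=\sum_{T\subset S}(-1)^{|T|}f_T.$$
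Say that a word \emph{hits} if its value lies in $D$. If some $i\in S$ lies in no hitting word of $\V$, then $f_T=f_{T\cup\{i\}}$ for all $T$, and $\Psi=0$. Thus $|\Psi(y)|\le2^t$, and $\Psi(y)=0$ unless all of the following hold:
\begin{itemize}
\item $y\in D$;
\item every generator in $S$ lies in a hitting word of $\V$;
\item $\V^S(g)$ and $Y'$ miss $B$.
\end{itemize}

We bound the probability of this event for $y=w(g)$, leaving aside the independent condition on $Y'$. In each case below we integrate first over a bounded set $T$ of generators, and retain only the condition that $\V^{S\cup T}(g)$ misses $B$. That condition does not involve $T$, and by Lemma~\ref{lem:lll} its probability is $\lesssim P(\V)$.

Suppose first that no two hitting words of $\V\cup\{w\}$ are linked. There are then a partition $S=S_1\cup\dots\cup S_j$ and distinct hitting words $u_1,\dots,u_j\in\V$ such that $u_i$ contains $S_i$. Each of $w,u_1,\dots,u_j$ has a single generator that is absent from all the others. Integrating over these generators gives the factor $|D|^{j+1}$. By \eqref{eq:codegree}, the number of choices of $u_i$, multiplied by $|D|$, is at most $\theta^{|S_i|}$. This case contributes $\lesssim|D|\theta^tP(\V)$.

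The case in which $w$ is linked to a hitting word contributes $\lesssim\Delta_wP(\V)$. Here $\Delta_w$ is the sum of $q(w,u)$ over the words $u\in\U$ linked to $w$.

In the remaining case there are linked hitting words $u,u'$, neither of them linked to $w$. Then $w$ has a single generator absent from both, over which we integrate first. This case contributes $\lesssim|D|\Delta(\U)P(\V)$.

For $y=Y_w$ the factor $|D|$ comes from independence, and the first and third arguments apply to the hitting words of $\V$.

Let $H_i$ be the probability that the configuration after $i$ steps misses $B$. We have shown that step $i$ changes the expectation of $F$ by at most a constant times
$$\big(|D|\theta^t+|D|\Delta(\U)+\Delta_w\big)H_{i-1}.$$
The sum of these bounds is at most $\eps\max_iH_i$. Taking for $F$ the indicator of missing $B$ gives $\max_iH_i\le H_0+\eps\max_iH_i$. Hence $\max_iH_i\le2H_0=2(1-|B|)^{|\U|}$, and both assertions follow.
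\end{proof}

We next estimate $\Delta$.

\begin{lemma}\label{lem:pairs}
Let $D$ be a union of boundedly many balls of radius at most $4r$. Suppose that each word of $\U$ has at most $\sigma$ cyclic shifts in $\U$ other than itself. Then
$$\Delta(\U)\lesssim N^{-c}+\sigma|\U|\,r^n\left(\frac r{d(D,Z)}\right)^{c},$$
where the second term is omitted if $\sigma=0$.
\end{lemma}

\begin{proof}
There are no linked pairs if $\ell=1$, so let $\ell\ge2$. Fix $u$. Since $Nr^n\asymp L$, it suffices to show that the sum of $q(u,u')$ over the linked words $u'$ that are not cyclic shifts of $u$ is $\lesssim r^nN^{-c}$, and then to treat the shifts.

\emph{Case 1: a single generator of one word is absent from the other.} Integrating over it, and then over a single generator of the other word, gives $q(u,u')\le|D|^2$. By \eqref{eq:codegree}, the number of words linked to $u$ is at most $2^{\ell+1}N(\ell/k)^{\ell/(4t)}\le N^{1-c}$. This is enough.

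Outside Case 1, call a generator \emph{common} if it is single in both words. All but at most $2h$ positions of each word carry common generators. The number of such $u'$ is at most $(4\ell)^\ell(2k)^{2h}\le N^{1/2+o(1)}$. Call a common generator \emph{positive} if its two exponents agree, and \emph{negative} otherwise. Replacing $u'$ by its inverse exchanges the two kinds. By inverting variables, we may assume that the common generators have exponent $+1$ in $u$.

We shall always integrate over a common generator $z_1$, which we make positive by inverting $u'$ if necessary. The value $y=u(g)$ is Haar distributed and independent of all the generators other than $z_1$. Let $x$ be the center of a ball of $D$ or of $D^{-1}$. Shift $uy^{-1}$ and $u'x^{-1}$ cyclically into the forms $z_1Q$ and $z_1Q'$. Then $z_1=Q^{-1}$, and $d(u'(g),x)=d(Q^{-1}Q',1)$. So $q(u,u')$ is at most $Cr^n$ times any uniform bound for the conditional probability that
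\begin{equation}\label{eq:event}
d(Q^{-1}Q',1)\le4r,
\end{equation}
where $x$ and $y$ are treated as constants.

\emph{Case 2: the positive generators have different cyclic orders in $u$ and $u'$, or the negative ones have different cyclic orders in $u$ and $u'^{-1}$.} After a possible inversion, three positive generators have the cyclic order $z_1,z_2,z_3$ in $u$ and $z_1,z_3,z_2$ in $u'$. In $Q^{-1}Q'$ we then see $z_3^{-1},z_2^{-1},z_3,z_2$, in this order. By Lemma~\ref{lem:fourier}, \eqref{eq:event} has probability at most $N^{-2/3+o(1)}$. This beats the count $N^{1/2+o(1)}$.

Outside Cases 1 and 2, the word $u'$ is determined by the kinds of the positions in both words, two rotations, and at most $2h$ further letters. There are at most $9^\ell\ell^2(2k)^{2h}=N^{o(1)}$ possibilities. It now suffices to bound the probability of \eqref{eq:event} by $Cr^c$.

\emph{Case 3: both kinds of common generator occur.} A negative generator occurs twice in $Q^{-1}Q'$, with equal exponents. Lemma~\ref{lem:remez}(a) applies.

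\emph{Case 4: after a possible inversion, all common generators are positive and have the same cyclic order in both words, but $u'$ is not a cyclic shift of $u$.} Write both words on circles. The common generators cut the circles into corresponding gaps, each of which holds a reduced word of length at most $2h$. The \emph{end gap} of a word is the one in which its two ends meet. This is where $y^{-1}$ or $x^{-1}$ is inserted.

We claim that the words differ in some gap that is not the end gap of both. If not, then $u=p_1vp_2$ and $u'=p_1'vp_2'$, where $p_2p_1$ and $p_2'p_1'$ fill the end gaps. By regularity, the generators in $p_1,p_2$ are single in $u$, and those in $p_1',p_2'$ are single in $u'$. A generator in $p_1$ or $p_2$ is absent from $v$, but it occurs in $u'$ because we are not in Case 1. It is therefore common, which is impossible inside a gap. So $p_1$ and $p_2$ are empty. Likewise $p_1'$ and $p_2'$ are empty, and $u=u'$, a contradiction.

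Let such a gap lie between the common generators $z_1$ and $z_2$. Let its contents in the two words be $p$ and $p'$, including any inserted constant. Then \eqref{eq:event} requires $z_2^{-1}(p^{-1}p')z_2$ to lie within $4r$ of a point that does not depend on $z_2$. At most one constant has been inserted, so $p^{-1}p'$ is conjugate to a constant times a nontrivial word of length at most $4h$. We integrate over the generators of that word as well. As $Z$ is finite, Lemma~\ref{lem:remez}(a) shows that $d(p^{-1}p',Z)\le\sqrt r$ has probability $O(r^c)$. Off this event, Lemma~\ref{lem:remez}(b) in the variable $z_2$ gives the bound $O(r^c)$.

\emph{Case 5: cyclic shifts.} No cyclic shift of $u^{-1}$ lies in $\W$, since its leading generator has exponent $-1$. So $u=u_1u_2$ and $u'=u_2u_1=u_1^{-1}uu_1$, with $u_1$ and $u_2$ nonempty. When we integrate over the first and last generators of $u$, the values $u_1(g)$ and $u(g)$ are independent and Haar distributed. Lemma~\ref{lem:remez}(b) gives $q(u,u')\lesssim r^n(r/d(D,Z))^c$.
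\end{proof}

\section{The limit law for the Hausdorff distance}

Lemma~\ref{lem:pairs} gives nothing for $\W$ very close to the center. There we pass to a thinner family of words.

\begin{lemma}\label{lem:center}
Fix $A>0$. With probability $1-o(1)$, every point within $L^Ar$ of $Z$ is within $r/2$ of $\W(g)$.
\end{lemma}

\begin{proof}
Take a maximal $(r/4)$-separated subset of this neighborhood of $Z$. It is enough that $\W(g)$ meet $B(y,r/4)$ for each of its points $y$.

Fix an integer $\sigma\ge1$, and suppose that $\ell\ge\sigma$. Consider the words of $\W$ that have $\ell$ distinct generators, with the leading one among the first $\sigma$ positions. There are $(1-o(1))\sigma N/(2\ell)$ of them. Let $\U_\sigma$ consist of $\lceil\sigma N/(4\ell)\rceil$ of these words. Each has at most $\sigma-1$ other cyclic shifts in $\U_\sigma$, and $|\U_\sigma|V(r/4)\asymp\sigma\ln k$. Apply Proposition~\ref{prop:compare} and Lemma~\ref{lem:pairs} with $t=1$ and $B=D=B(y,r/4)$. They give
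$$\p[\U_\sigma(g)\cap B(y,r/4)=\emptyset]\le2k^{-c_1\sigma},$$
provided that $\sigma=1$, or that $d(y,Z)\ge k^\beta r$ for a fixed $\beta>0$. The constant $c_1$ depends only on $(G,d)$.

Take $\beta=c_1/(2n)$. The $O(k^{\beta n})$ points with $d(y,Z)<k^\beta r$ are handled by $\sigma=1$. Other points exist only if $L^A\ge k^\beta$, which forces $\ell\to\infty$. There are $O(k^{An})$ of them, and they are handled by $\sigma=\lceil(An+1)/c_1\rceil$.
\end{proof}

Let $\I$ be the set of reduced words of length at most $\ell$ that have no single generator. Such a word uses at most $\ell/2$ generators, so
\begin{equation}\label{eq:I}
|\I|\le C^\ell k^{\ell/2}\ell^{\ell/2}\le N^{(1+\alpha)/2+o(1)}.
\end{equation}
These words are few, but we must rule out that they gather near $J$. This is the only reason for taking $\alpha_G$ smaller than $1/2$.

\begin{lemma}\label{lem:nosingle}
Suppose that $2\nu\ge n$ and $\alpha<\alpha_G$. Let $\Sigma=\sum_{w\in\I}\p[d(w(g),J)\le4r]$. Then $\Sigma\le N^{\nu/n-c}$ if $2\nu>n$, and $\Sigma=o(N^{1/2}L^{-n})$ if $2\nu=n$.
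\end{lemma}

\begin{proof}
The empty word contributes $1$, and we ignore it. Write $w$ on a circle. For each generator that occurs exactly twice, join its two positions by a chord. Call the chord \emph{twisted} if the two exponents are equal, and \emph{straight} otherwise. Call the remaining positions \emph{marked}, and let $m$ be their number.

Suppose that two straight chords cross, or that two twisted chords do not. By Lemma~\ref{lem:fourier}, the conjugation invariant law of $w(g)$ has a density whose squared $L^2$ norm is at most $\sum_\pi(\dim\pi)^{-2}$. This sum is finite by the Weyl dimension formula. Hence $\p[d(w(g),J)\le4r]\lesssim r^{(n-\nu)/2}$. By \eqref{eq:I}, these words contribute at most $N^{(\alpha+\nu/n)/2+o(1)}\le N^{\nu/n-c}$.

In every other word, the chords are determined once we know which positions are marked, which are ends of twisted chords, and which open or close a straight chord. The marked positions use at most $m/3$ generators. So, given the chords, the letters can be chosen in at most
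\begin{equation}\label{eq:letters}
(2k)^{(\ell-m)/2}\cdot C^mk^{m/3}\ell^{2m/3}
\end{equation}
ways. The number of these words is thus at most $N^{\max(1/2,(1+2\alpha)/3)+o(1)}$. By \eqref{eq:alpha}, this proves the lemma when $2\nu>n$.

Let $2\nu=n$. Then $\alpha<1/24$, and at most $N^{1/2+o(1)}$ words remain. Note that $d(w(g),J)\le4r$ implies $d(w(g)^2,1)\le8r$. If $w$ has a twisted chord, then $w(g)^2$ is a surjective function of the generator on that chord. Lemma~\ref{lem:remez}(a) bounds the probability by $Cr^c$, which suffices.

We are left with words whose chords are straight and do not cross. Since $w$ is reduced, a position that opens a chord is never followed directly by one that closes a chord. Hence $m\ge3$, and each of the $m+1$ stretches between marked positions and the ends of $w$ consists of closing positions followed by opening ones. There are therefore at most $(2\ell)^{2m+2}\le(2\ell)^{3m}$ choices of the length and the chords. By \eqref{eq:letters}, the number of words is at most
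$$(2k)^{\ell/2}\big(C\ell^4k^{-1/6}\big)^m\lesssim N^{1/2}k^{-cm}.$$
For a large constant $m_0$, the words with $m>m_0$ contribute $O(N^{1/2}k^{-n})$, which is $o(N^{1/2}L^{-n})$.

Finally let $m\le m_0$. Whenever two chords appear as subwords $z_1z_2$ and $z_2^{-1}z_1^{-1}$, replace $z_1z_2$ by one letter. This keeps the word reduced and does not change the law of its value. Continue for as long as possible. The chords cut the disc into regions that form a tree. Every region that contains neither a marked position nor the ends of the word now borders at least three chords. So there are at most $2m$ chords, and the word has length at most $5m_0$. Lemma~\ref{lem:remez}(a), applied to its square, again gives the bound $Cr^c$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be a compact connected semisimple Lie group with a bi-invariant Riemannian metric. Let $\kappa$ and $\alpha_G$ be as in \eqref{eq:alpha}, and fix $\alpha<\alpha_G$. If $k\to\infty$ and $1\le\ell\le k^\alpha$, then for every $s\in\R$,
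$$\p[R\le r_s]=\p[R^*\le r_s]+o(1)=\exp\big(-ae^{-s}-b_Ne^{-s/2}\big)+o(1).$$
That is, \eqref{eq:law} holds. If $R$ is computed using only the words in which some generator occurs exactly once, the same conclusion holds for every $\alpha<1/2$.
\end{theorem}

\begin{proof}
Fix $s$ and $0<\eta\le1$, and let $\NN$ be a maximal $(\eta r/L)$-separated subset of $G$. By Lemma~\ref{lem:first},
\begin{equation}\label{eq:mean}
\sum_{y\in\NN}e^{-N|B_y|/2}\lesssim1.
\end{equation}

\emph{Step 1: the regular words.} We show that
\begin{equation}\label{eq:step1}
\p[\W(g)\text{ has no hole in }\NN]=\p[\Pi\text{ has no hole in }\NN]+o(1).
\end{equation}
By \eqref{eq:most} and \eqref{eq:mean}, lowering the intensity of $\Pi$ to $|\W|$ creates $o(1)$ new holes in $\NN$ on average. So we may replace $\Pi$ by a Poisson process $\Pi'$ of that intensity.

Fix an integer $m$, and then a large $A$. Let $\NN'$ be the set of points of $\NN$ farther than $L^Ar$ from $Z$. With probability $1-o(1)$, neither $\W(g)$ nor $\Pi'$ has a hole in $\NN\setminus\NN'$. For $\W(g)$ this is Lemma~\ref{lem:center}. For $\Pi'$ it holds because each of these $L^{O(1)}$ points is a hole with probability $O(N^{-1/2})$.

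Partition $\NN'$ into cells according to the nearest point of a maximal $r$-separated subset of $G$. Each cell has diameter at most $2r$ and has $O(L^n)$ points. Let $X$ and $X'$ count the cells that contain a hole of $\W(g)$ and of $\Pi'$ respectively. We have $\E X'\lesssim1$. The cells can be colored with boundedly many colors so that, for $\Pi'$, the cells of each color are independent. H\"older's inequality then gives
\begin{equation}\label{eq:expmoment}
\E\,3^{X'}\le C_0,\qquad\text{and so}\qquad\E\binom{X'}m\le C_02^{-m},
\end{equation}
where $C_0$ does not depend on $m$ or $A$.

Order the points of each cell. Given $y_1,\dots,y_j$ in distinct cells, with $j\le m$, let $F$ indicate that each $y_i$ is the first hole in its cell. Proposition~\ref{prop:compare} applies with $B=\bigcup_iB_{y_i}$, and with $D$ the union of the balls of radius $4r$ about the points $y_i^{\pm1}$. Use Lemma~\ref{lem:pairs} with $\sigma=\ell$. If $A$ and $t$ are large enough, we get $\eps\le L^{-nm-1}$. When $\ell\le\ln k$ the choice $t=1$ already achieves this, since then $\theta\le k^{-c}$ and $L=k^{o(1)}$.

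Passing from $|\W|$ independent points to $\Pi'$ changes the probability of missing $B$ by a factor $1+O(N|D|^2)$. Conditionally on missing $B$, it changes the law of the points in $D$ by $O(N|D|^2)$ in total variation. Therefore
$$|\E F(\W(g))-\E F(\Pi')|\lesssim L^{-nm-1}\,\p[y_1,\dots,y_j\text{ are holes of }\Pi'].$$
The process $\Pi'$ has $O(L^nX')$ holes in $\NN'$. Summing over the $y_i$ and using \eqref{eq:expmoment}, we obtain
$$\E\binom Xj=\E\binom{X'}j+o(1)\qquad(j\le m).$$
The Bonferroni inequalities now give $|\p[X=0]-\p[X'=0]|\le2C_02^{-m}+o(1)$. As $m$ is arbitrary, \eqref{eq:step1} follows. With one such choice of $A$ fixed from now on, Proposition~\ref{prop:compare} and \eqref{eq:most} also give
\begin{equation}\label{eq:hole}
\p[y\text{ is a hole of }\W(g)]\lesssim e^{-N|B_y|/2}\qquad(y\in\NN').
\end{equation}

\emph{Step 2: the other words.} Say that a word $w$ \emph{fills} $y\in\NN'$ if $y$ is a hole of $\W(g)$ and $d(w(g),y)\le r_s$. We show that with probability $1-o(1)$ no word fills any point.

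Suppose that $w$ is not regular but has a single generator. Integrating over that generator, and using Lemma~\ref{lem:lll} and \eqref{eq:hole}, we see that $w$ fills $y$ with probability $\lesssim V(r_s)e^{-N|B_y|/2}$. By \eqref{eq:most} and \eqref{eq:mean}, the sum over such $w$ and all $y$ is $o(1)$. So far we have used only $\alpha<1/2$, and nothing more is needed in this step for the last assertion of the theorem.

Suppose that $w\in\I$. Conditioning on all the generators of $w$, we get in the same way
$$\p[w\text{ fills }y]\lesssim(1-2\theta)^{-\ell}\,\p[d(w(g),y)\le r_s]\,e^{-N|B_y|/2}.$$
The first factor is $N^{o(1)}$, and it is bounded if $\alpha<1/3$. A ball of radius $r_s$ contains $O(L^n)$ points of $\NN$. For $y\notin U$ the last factor is $O(1/N)$, so by \eqref{eq:I} these points contribute at most $N^{-1/4+o(1)}$ in total. If $2\nu<n$, then Lemma~\ref{lem:first} and \eqref{eq:hole} show that $\NN'\cap U$ has no hole at all, with probability $1-o(1)$. If $2\nu\ge n$, the points of $U$ contribute
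$$\lesssim(1-2\theta)^{-\ell}L^nN^{-\nu/n}\,\Sigma,$$
and this is $o(1)$ by Lemma~\ref{lem:nosingle}.

\emph{Step 3: removing the net.} By Steps 1 and 2, the balls of radius $r_s$ about the values of all the words cover $\NN$ with the same probability, up to $o(1)$, as the balls about $\Pi\cup\Pi^{-1}$. If balls of radius $r_s$ cover $\NN$, then the concentric balls of radius $r_s+\eta r/L\le r_{s+C\eta}$ cover $G$. Applying this at $s$ and at $s-C\eta$, we get
$$\p[R^*\le r_{s-C\eta}]-o(1)\le\p[R\le r_s]\le\p[R^*\le r_{s+C\eta}]+o(1),$$
with $C$ independent of $\eta$. Apply Proposition~\ref{prop:poisson} and let $\eta\to0$.
\end{proof}

\section{The covering radius on the torus}

Now let $G=\R^n/\Z^n$. The value of a word depends only on its vector of exponent sums. We therefore identify words with vectors $w\in\Z^k$ such that $\|w\|_1\le\ell$, and redefine $N$ to be their number:
\begin{equation}\label{eq:Ntorus}
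N=\sum_{j=0}^\ell2^j\binom kj\binom\ell j.
\end{equation}
Counting, as in \cite[Section 4]{N}, gives $NV(R)\ge1$. In our range this falls short of the truth by a factor asymptotic to $\ln N$.

\begin{theorem}\label{thm:torus}
Let $G=\R^n/\Z^n$ with a flat invariant metric, and fix $\alpha<1/2$. If $k\to\infty$ and $1\le\ell\le k^\alpha$, then for every $s\in\R$,
$$\p\big[NV(R)\le\ln N+(n-1)\ln\ln N+s\big]\longrightarrow\exp(-ae^{-s}),$$
where $N$ is given by \eqref{eq:Ntorus} and $a$ by \eqref{eq:a}.
\end{theorem}

\begin{proof}
Here $\nu=0$ and $L\asymp\ell\ln k$. A vector contains a generator if the corresponding entry is nonzero, and the generator is single if that entry is $\pm1$. Keep $h$ as in Section~\ref{sec:compare}, and call a vector regular if it has at least $\ell-h$ nonzero entries. It then has at least $\ell-2h\ge\ell/2$ single generators. Let $\W$ contain one vector from each pair $\pm w$ of regular vectors.

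The term $j=\ell-i$ of \eqref{eq:Ntorus} counts the vectors with $\ell-i$ nonzero entries, and it is at most $(\ell^2/k)^i$ times the term $j=\ell$. This gives \eqref{eq:most}. Symmetry under permutations of the coordinates gives \eqref{eq:codegree}. Lemma~\ref{lem:lll} and Proposition~\ref{prop:compare} used nothing else, so they remain valid.

Two distinct vectors of $\W$ are primitive and are not negatives of each other, so they have a nonzero $2\times2$ minor. This minor defines a surjective endomorphism of $G^2$, which preserves Haar measure. Hence $q(u,u')\le|D|^2$ for all pairs. The count in Case 1 of Lemma~\ref{lem:pairs} then gives $\Delta(\W)\lesssim N^{-c}$, wherever the balls of $D$ lie. Step 1 of the proof of Theorem~\ref{thm:main} therefore applies with $\NN'=\NN$.

In Step 2, the value of any nonzero vector is Haar distributed when we integrate over one generator that it contains. So the first argument there handles all nonzero vectors that are not regular. The zero vector can only fill holes in $U$, and with probability $1-o(1)$ there are none in $\NN\cap U$. Step 3 is unchanged.
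\end{proof}

\end{document}
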